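\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Fill}{\textsc{Fill}}

\begin{document}
\title{\bfseries Maximin Fair Division without Monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the fair allocation of indivisible items among agents whose valuations are submodular, but may decrease and may take negative values. Every item has to be allocated. In this setting no multiplicative approximation of the \emph{maximin share} can be guaranteed, even for additive valuations. However, every such valuation is the difference $f-c$ of a monotone submodular benefit and an additive cost, and we show that a guarantee survives when the two terms are approximated separately. For an absolute constant $K$, there is always an allocation in which each agent $i$ obtains at least the maximin share of $f_i/K-Kc_i$. This is an existence theorem, and our constant is large ($K=2^{33}$).

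For additive mixtures of goods and chores, we show that every agent can obtain the maximin share of $\frac23f_i-\frac43c_i$. Such an allocation can be computed in polynomial time, up to an arbitrarily small relative error in the share. The two factors are those that Barman and Krishnamurthy proved for goods alone and for chores alone.
\end{abstract}

\section{Introduction}

The maximin share of an agent is the value she can secure by dividing the items into $n$ bundles and receiving the worst one~\cite{Bud}. It is the standard share-based benchmark for indivisible items. It cannot always be given to all agents at once~\cite{KPW}, and so much of the literature is concerned with approximating it.

Barman and Krishnamurthy~\cite{BK} proved three approximation guarantees: $2/3$ for additive goods, $4/3$ for additive chores, and $0.21$ for submodular valuations that are nonnegative and monotone. In each of these settings, adding an item to a bundle always helps or always hurts. Many valuations are not of this kind. A project assigned to a team, for example, brings a benefit with diminishing returns and also a workload. Unfortunately, Kulkarni, Mehta, and Taki~\cite{KMT} showed that as soon as goods and chores are mixed, no positive fraction of the maximin share can be guaranteed. Benefits and costs can almost cancel, and a small error in either is then a large error in their difference.

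The three theorems of~\cite{BK} have a common form that this obstacle does not rule out. Write a valuation as $v=f-c$, where $f$ is a benefit and $c$ is a cost, and let $\mu(u)$ be the maximin share of a set function $u$. Each theorem provides an allocation with
\begin{equation}\label{eq:form}
v_i(A_i)\ \ge\ \mu(\alpha f_i-\beta c_i)\qquad\text{for all agents } i,
\end{equation}
in a case where $c_i=0$ or $f_i=0$. We ask whether \eqref{eq:form} holds, with constants $\alpha$ and $\beta$, when both terms are present. Every submodular function is a monotone submodular function minus a nonnegative additive one. The question is therefore what remains of the submodular guarantee of~\cite{BK} when monotonicity and nonnegativity are both dropped.

\subsection{Our Results and Techniques}

\noindent{\bf Submodular Valuations:} Our main result (Theorem~\ref{thm:sub}) is that \eqref{eq:form} can always be achieved, with $\alpha=1/K$ and $\beta=K$ for an absolute constant $K$. It applies to any number of agents with arbitrary submodular valuations. An item may have both a benefit and a cost for the same agent, and there is no bound on the size of an item.

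The bundles in an agent's maximin partition can have very different magnitudes, with a large benefit paying for a large cost. Benefits do not add up, so we cannot in general merge such bundles and give them to one agent. Instead, we group each agent's bundles into levels by cost and let a random set of \emph{workers} bear the costs, each at one level. After the ordering reduction of Bouveret and Lema\^itre~\cite{BL}, a level corresponds to an interval of chores. A maximal inequality then shows that all chores are covered at once. Workers are paid with fractional bundles, which we round using multilinear extensions.

Paying the workers creates a second difficulty. The other agents may need one valuable item each, and there may be none to spare. We identify the items that almost everybody wants, and we recruit the workers among the agents who are least likely to ask for several of them. A Hall-type argument then serves everyone else.

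\medskip
\noindent{\bf Additive Valuations:} When $f_i$ and $c_i$ are the positive and negative parts of an additive valuation, we prove \eqref{eq:form} with $\alpha=2/3$ and $\beta=4/3$ (Theorem~\ref{thm:add}). Equivalently, each agent obtains the maximin share she would have if every item were worse by a third of its absolute value. The algorithms are combinatorial, and they run in polynomial time if the share is relaxed by an arbitrarily small relative error. We treat positive shares in Section~\ref{sec:add} and negative shares in Appendix~\ref{app}.

\begin{remark}
Theorem~\ref{thm:sub} does not come with a polynomial-time algorithm, and we have not optimized $K$. Neither theorem improves the known ratios for goods alone or for chores alone.
\end{remark}

\subsection{Related Work}

For additive goods, the best ratio lies between $7/9$~\cite{HZ} and $20/21$~\cite{EG}. For additive chores, it lies between $31/30$~\cite{EG} and $13/11$~\cite{HS}. In particular, \eqref{eq:form} requires both $\alpha<1$ and $\beta>1$. For monotone submodular valuations, the ratio of~\cite{BK} has been improved to $1/3$~\cite{GHS} and to $10/27$~\cite{BF}. Submodular costs admit no constant ratio~\cite{LWZ}, so the additive cost in Theorem~\ref{thm:sub} cannot be replaced by a submodular one.

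The closest earlier work is~\cite{KMT}. Besides the impossibility result above, it gives an approximation scheme for additive instances in which the number of agents is constant and the total benefit and total cost do not nearly cancel. Exact maximin allocations of goods and chores are known in special cases, such as certain instances with few items~\cite{Hsu}, or with one type of good and one type of chore~\cite{CWZ}. Proportionality up to one item~\cite{ACIW} gives the maximin share minus one item, which says little when an item outweighs the share. We know of no published guarantee of the form \eqref{eq:form} when both terms are present.

Approximating $f$ and $c$ separately is a familiar idea in submodular maximization~\cite{SVW,HFWK}, from which we borrow it. Our rounding lemma adapts that of Chekuri et al.~\cite{CKKM} to non-monotone functions. The additive algorithms use the lone-divider method~\cite{AS}, bag filling~\cite{GMT}, and the greedy packing rule of Huang and Lu~\cite{HL}.

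\section{Notation and Preliminaries}

There are $n$ agents and a finite set $M$ of items. An \emph{allocation} is a partition $(A_1,\dots,A_n)$ of all of $M$, and empty bundles are allowed. All set functions vanish on $\emptyset$.

\begin{definition}[Maximin Share]
For $u:2^M\to\mathbb R$, let $\mu(u)=\max_{(P_1,\dots,P_n)}\min_j u(P_j)$, where the maximum is over all partitions of $M$ into $n$ bundles.
\end{definition}

We write $v_i=f_i-c_i$, where $f_i$ is monotone submodular and $c_i$ is additive and nonnegative. Any submodular $v_i$ has such a decomposition: take $c_i(g)=\max\{0,\,v_i(M\setminus\{g\})-v_i(M)\}$. For additive $v_i$, this gives the positive and negative parts.

We will allocate every item twice, once as a good and once as a chore. This is justified by the next lemma, which follows from the monotonicity of $f_i$.

\begin{lemma}\label{lem:merge}
Let $G_1,\dots,G_n$ be disjoint sets and let $(O_1,\dots,O_n)$ be an allocation. Then the sets $A_i=G_i\cup(O_i\setminus\bigcup_kG_k)$ form an allocation, and $v_i(A_i)\ge v_i(G_i)-c_i(O_i)$.
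\end{lemma}

Given nonnegative additive functions, one for each agent, let \emph{position} $p\in\{1,\dots,|M|\}$ be worth to each agent her $p$th largest item value.

\begin{lemma}[\cite{BL}]\label{lem:BL}
Any assignment of the positions can be efficiently turned into an allocation in which each agent's total is at least that of her positions. It can also be turned into one in which each total is at most that of her positions.
\end{lemma}
\begin{proof}
For the first statement, the owners of positions $1,2,\dots$ take their largest remaining item in turn. For the second, the owners take their smallest remaining item in the reverse order.
\end{proof}

We also use the rounding theorem of Shmoys and Tardos~\cite{ST}. It turns a fractional assignment of chores into an integral one, in which each agent's cost exceeds her fractional cost by at most the cost of one chore in her support.

\section{Submodular Valuations}

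\begin{theorem}[Main Result for Submodular Valuations]\label{thm:sub}
Let $v_i=f_i-c_i$ for each agent $i$, where $f_i$ is monotone submodular and $c_i$ is additive and nonnegative. For $K=2^{33}$, there is an allocation such that
\[
v_i(A_i)\ \ge\ \mu\big(f_i/K-Kc_i\big)\qquad\text{for all } i .
\]
\end{theorem}

The proof has two parts. We first choose the agents who bear the costs and reserve fractional payments for them (Lemma~\ref{lem:workers}). We then show that what is left suffices for the other agents (Lemma~\ref{lem:rest}). Throughout,
\[
\Lambda=2^{32},\qquad \gamma=10^{-4},\qquad \lambda=6/\gamma,\qquad \rho=10^{-5}.
\]

\subsection{Multilinear Extensions}

The multilinear extension of $u$ is $U(x)=\E[u(R)]$, where $R$ contains each item $g$ independently with probability $x_g$. If $u$ is submodular, then $\partial_g\partial_hU\le0$ for all $g,h$. Hence $U$ is concave along nonnegative directions, and it is convex along directions that raise one coordinate and lower one other~\cite{Von}.

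\begin{lemma}\label{lem:share}
Let $v=f-c$, and let $T_1,\dots,T_q$ be disjoint sets with $c(T_k)\le f(T_k)/4$. Let $x$ equal $\sigma\le1/q$ on their union and $0$ elsewhere. Then $V(x)\ge\frac\sigma4\sum_kf(T_k)$.
\end{lemma}
\begin{proof}
By concavity, $F(x)\ge\sum_gx_g\partial_gF(x)$. Moreover,
\[
\sum_{g\in T_k}\partial_gF(x)\ge\E[f(R\cup T_k)-f(R)]\ge f(T_k)-F(x).
\]
Thus $2F(x)\ge(1+\sigma q)F(x)\ge\sigma\sum_kf(T_k)$. Now subtract the expected cost.
\end{proof}

\begin{definition}[Request]
A \emph{request} of agent $i$ for a target $t>0$ is a vector $x\in[0,1]^M$ of one of two kinds:
\begin{enumerate}
\item[(i)] $\sum_gx_g=1$, and $v_i(g)\ge t$ on the support of $x$;
\item[(ii)] $V_i(x)\ge3t$, and $f_i(g)<2t$ on the support of $x$.
\end{enumerate}
The \emph{load} of a family of requests on an item is the sum of their entries for that item.
\end{definition}

\begin{lemma}[Rounding]\label{lem:round}
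Suppose that some agents have requests $x_i$ for targets $t_i$, with load at most $1$ on every item. Then there are disjoint sets $G_i\subseteq\operatorname{supp}(x_i)$ with $v_i(G_i)\ge t_i$.
\end{lemma}
\begin{proof}
Let $u_i(S)=|S|$ for a request of the first kind, and $u_i=v_i$ for one of the second kind. Consider the families $y$ with load at most $1$, with $\operatorname{supp}(y_i)\subseteq\operatorname{supp}(x_i)$, and with $U_i(y_i)\ge U_i(x_i)$ for all $i$. Choose one with the smallest support. Then $\partial_gU_i(y_i)>0$ on the support, since otherwise we could set $y_{ig}=0$.

Suppose that the bipartite support graph has a cycle. Shift each item of the cycle from one of its two neighbors to the other, going around the cycle. Choose the rates so that the first-order change in $U_i$ is zero for all agents but one, and reverse the direction if it is negative for that agent. Each agent has one coordinate rising and one falling, so by convexity no $U_i$ decreases. Continuing until an entry vanishes contradicts the choice of $y$.

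So the graph is a forest. Root each tree at an agent. If agent $i$ has a parent item $g$, then $y_{ig}<1$, because $g$ has a parent too. Setting $y_{ig}=0$ therefore lowers $U_i$ by less than $u_i(g)$. Some subset of her children is worth at least the resulting value of $U_i$, and these subsets are disjoint. For a request of the second kind, the subset is worth at least $3t_i-2t_i$. For one of the first kind it is nonempty, and we keep one of its items.
\end{proof}

\subsection{Targets and Intervals}

Let $\tau_i=\mu(f_i/K-Kc_i)$. Fix a partition $P_{i1},\dots,P_{in}$ that attains it, ordered so that the costs $C_{ij}=c_i(P_{ij})$ are nonincreasing in $j$. Put
\[
t_{ij}=\tau_i+\Lambda C_{ij}.
\]
Let $Q_{ij}$ be a subset of $P_{ij}$ that maximizes $h=f_i-4c_i$. For $T\subseteq Q_{ij}$, submodularity gives $h(T)\ge h(Q_{ij})-h(Q_{ij}\setminus T)\ge0$. Also $h(Q_{ij})\ge h(P_{ij})\ge K\tau_i+(K^2-4)C_{ij}$. Therefore
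\begin{equation}\label{eq:Q}
f_i(Q_{ij})\ge Kt_{ij},\qquad c_i(T)\le f_i(T)/4\quad\text{for all }T\subseteq Q_{ij}.
\end{equation}

The \emph{head} of a nonempty $Q_{ij}$ is a fixed item of it that maximizes $f_i(g)$. The other items form its \emph{tail}. For $0<t\le t_{ij}$, call $Q_{ij}$ \emph{concentrated at $t$} if its head has $f_i(g)\ge2t$. In that case $v_i(g)\ge t$. Otherwise call it \emph{diffuse at $t$}. Then all its items have $f_i(g)<2t$, and its tail has benefit at least $(K-2)t$.

By Lemma~\ref{lem:BL}, we may assign positions in place of chores. The \emph{levels} are the integers $\ell$ with $32\le\ell\le\log_2n$. Let $H_{i\ell}=\sum_{j<2^\ell}C_{ij}$. For agent $i$, we classify each position by the total cost of the positions before it.
\begin{itemize}
\item If this total is less than $H_{i,32}$, the position is in her \emph{opening interval}. If there are no levels, the opening interval contains all positions.
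\item If this total is in $[H_{i\ell},H_{i,\ell+1})$, the position is in $I_{i\ell}$. The interval of the last level extends to the last position.
\end{itemize}
The opening interval costs at most $\Lambda C_{i1}$. Items that cost more than $C_{i,2^\ell}$ lie in the first $2^\ell-1$ bundles, so their total cost is at most $H_{i\ell}$ and they precede $I_{i\ell}$. Hence
\begin{equation}\label{eq:I}
c_i(p)\le C_{i,2^\ell}\ \text{ for } p\in I_{i\ell},\qquad c_i(I_{i\ell})\le(2^\ell+1)\,C_{i,2^\ell}.
\end{equation}

\subsection{Leaders and Workers}

\noindent{\bf The first leader.} Consider the agents $i$ for whom $t_{i1}>0$ and $Q_{i1}$ is concentrated at $t_{i1}$. If there are any, the one with the longest opening interval is the \emph{first leader}. She receives the head $g^*$ of $Q_{i1}$. From here on, ``agent'' refers to the other $N\in\{n-1,n\}$ agents. If $N=0$, the first leader takes all positions and the theorem holds, so assume $N\ge1$.

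Call $Q_{ij}$ \emph{intact} if it does not contain $g^*$. Each agent fixes $N$ intact bundles, which we call her \emph{base bundles}.

\medskip
\noindent{\bf Popular items.} If $\tau_i>0$, let $S_i$ be the set of heads of her base bundles that are concentrated at $\tau_i$. Otherwise let $S_i=\emptyset$. Let $Z$ be the set of items that belong to more than $0.9N$ of the sets $S_i$. Define
\[
d_i=N-|S_i|,\qquad o_i=|S_i\setminus Z|,\qquad z_i=|Z\setminus S_i|,\qquad e=|Z|-N .
\]
Counting $S_i\cap Z$ in two ways gives
\begin{equation}\label{eq:z}
z_i=e+d_i+o_i .
\end{equation}
The tails of agent $i$ are disjoint from $S_i$, so together they contain at most $z_i$ items of $Z$.

The \emph{candidates} are the $\lceil N/2\rceil$ agents with the smallest $z_i$. Let $z^*$ be the largest value of $z_i$ among them. At least $N/2$ agents have $z_i\ge z^*$.

\medskip
\noindent{\bf The second leader.} Consider the candidates for whom $t_{i1}\le0$ or $Q_{i1}$ is diffuse at $t_{i1}$. If there are any, the one with the longest opening interval is the \emph{second leader}. If her target $t_{i1}$ is positive, she requests $\rho$ of every item in the tail of $Q_{i1}$ other than $g^*$. These items have benefit at least $(K-4)t_{i1}$, so this is a request for $t_{i1}$ by Lemma~\ref{lem:share} and \eqref{eq:Q}. Its total load on $Z$ is at most $\rho z^*$.

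At least one leader exists. The leader with the longer opening interval is assigned that interval. It contains the opening interval of every candidate.

\begin{lemma}\label{lem:workers}
We can choose $w\ge0$ candidates other than the second leader as \emph{workers}, and give each a level $\ell$ and the target $t_{i,2^\ell}$, so that the following hold.
\begin{enumerate}
\item[(a)] The remaining positions can be assigned to the workers, at a cost of at most $\Lambda C_{i,2^\ell}$ to each.
\item[(b)] Every worker with a positive target has a request for it that avoids $g^*$.
\item[(c)] These requests have load at most $0.005$ on each item, and total load at most $w+z^*/20$ on $Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
If there are no levels, then no positions remain and we take $w=0$. Otherwise there are at least $n/3$ eligible candidates. Independently, each becomes a worker of level $\ell$ with probability $p_\ell=\gamma2^\ell/n$. These probabilities sum to at most $2\gamma$. We show that three bad events have total probability less than $1$.

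\emph{Covering the positions.} A worker of level $\ell$ offers to take a fraction $\lambda2^{-\ell}$ of each position in $I_{i\ell}$. Every remaining position lies in exactly one interval $I_{i\ell}$ of each eligible candidate. Its expected total offer is therefore at least $\lambda\gamma/3=2$.

Fix $\ell$. The number of level-$\ell$ workers whose interval contains a position $p$ is the number whose interval has started by $p$, minus the number whose interval has ended before $p$. After centering, each of these two counts runs through the partial sums of independent variables with total variance at most $\gamma2^\ell$. By Doob's $L^2$ inequality, the largest deviation of their difference, over all $p$, has expectation at most $4\sqrt{\gamma2^\ell}$. So the largest deviation of a total offer has expectation at most
\[
4\lambda\sqrt\gamma\sum_{\ell\ge32}2^{-\ell/2}<0.13 .
\]
With probability at least $0.87$, every remaining position thus has a total offer of at least $1$. In that case, \eqref{eq:I} and~\cite{ST} give an assignment in which each worker pays at most $(2\lambda+1)C_{i,2^\ell}$. This gives (a).

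\emph{Defining the requests.} For an eligible $i$ and a level $\ell$, let $t=t_{i,2^\ell}$ and $q=2^{\ell-2}$. If $t\le0$, let $X_{i\ell}=\emptyset$. Otherwise, among the bundles $Q_{ij}$ with $2^{\ell-1}<j\le2^\ell$, fix $q$ intact ones that are all concentrated at $t$ or all diffuse at $t$. We define a set $X_{i\ell}$ and a probability measure $a$ on it.
\begin{itemize}
\item In the concentrated case, $X_{i\ell}$ is the set of their heads, and $a$ is uniform.
\item In the diffuse case, $X_{i\ell}$ is the union of their tails. Each tail $T$ has mass $1/q$, divided in proportion to the marginal benefits of its items in a fixed order. By submodularity, $f_i(T')\ge q\,a(T')f_i(T)$ for all $T'\subseteq T$.
\end{itemize}
For fixed $i$, the sets $X_{i\ell}$ are disjoint. So if $n_\ell(g)$ is the number of eligible $i$ with $g\in X_{i\ell}$, then $\sum_\ell n_\ell(g)\le n$.

Call $g$ \emph{crowded} at level $\ell$ if it lies in $X_{i\ell}$ for at least $6p_\ell n_\ell(g)+3\ell+1$ workers of that level. A sum $Y$ of independent indicators satisfies the Chernoff bound $\Pr[Y\ge s]\le2^{-s}$ for $s\ge6\E Y$. Hence, given that $i$ is a worker of level $\ell$, each item is crowded with probability at most $2^{-3\ell}$. By Markov's inequality, the crowded items have measure $a$ above $1/2$ with conditional probability at most $2^{1-3\ell}$. The probability that this happens to some worker is at most $\sum_\ell\gamma2^\ell\,2^{1-3\ell}<0.01$.

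Suppose that it happens to none, and let $X'$ be the uncrowded part of a worker's set. In the concentrated case $|X'|\ge q/2$, and she requests the uniform distribution on $X'$. In the diffuse case she requests $1/q$ of each item of $X'$. By Lemma~\ref{lem:share}, this has value at least $(K-2)t/8\ge3t$. This gives (b).

\emph{Bounding the loads.} Every entry of a level-$\ell$ request is at most $8\cdot2^{-\ell}$, and only uncrowded items are requested. The load on an item $g$ is therefore at most
\[
\sum_{\ell\ge32}8\cdot2^{-\ell}\big(6p_\ell n_\ell(g)+3\ell+1\big)\le48\gamma+10^{-6}<0.005 .
\]
Each concentrated request has total load at most $1$ on $Z$. The diffuse requests have total load on $Z$ at most $\sum4\cdot2^{-\ell}|X_{i\ell}\cap Z|$, where the sum is over the workers in the diffuse case. Their sets consist of tails, so this sum has expectation at most $(4\gamma/n)\sum_{i\text{ eligible}}z_i\le4\gamma z^*$. It exceeds $z^*/20$ with probability at most $80\gamma<0.01$. This gives (c).
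\end{proof}

\subsection{The Remaining Agents}

Call an agent \emph{ordinary} if $\tau_i>0$ and she is neither a leader nor a worker. She has exactly $d_i$ base bundles that are diffuse at $\tau_i$.

\begin{lemma}\label{lem:rest}
The ordinary agents have requests for their targets $\tau_i$ that avoid $g^*$ and that, together with all earlier requests, have load at most $1$ on every item.
\end{lemma}

\begin{proof}
List the ordinary agents with $o_i<100d_i$ by nonincreasing $d_i$. Let $r$ be the largest index such that the $r$th agent has $100d_i\ge r$, with $r=0$ if the list is empty. Let $D$ consist of the first $r$ agents. Then $\sum_{i\in D}1/d_i\le100$. Every ordinary agent outside $D$ satisfies
\begin{equation}\label{eq:d}
d_i\le\max\{o_i,|D|\}/100\le N/100 .
\end{equation}

Each $i\in D$ requests $\rho/d_i$ of every item in the tails of her diffuse base bundles. By Lemma~\ref{lem:share}, this has value at least $\rho(K-2)\tau_i/4\ge3\tau_i$. These requests add at most $0.001$ to the load on any item. Write $e^+=\max\{e,0\}$. By \eqref{eq:z}, we have $z_i\le e^++101d_i$ for $i\in D$. So they add at most
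\[
\sum_{i\in D}\rho z_i/d_i\le0.001e^++0.002|D|
\]
to the total load on $Z$. Let $b_g$ be $1$ minus the load on $g$ so far. Then
\begin{equation}\label{eq:b}
b_g\ge0.99,\qquad b(Z)\ge|Z|-w-0.06z^*-0.001e^+-0.002|D| .
\end{equation}

We give every other ordinary agent a request of the first kind, supported on $S_i$. By the max-flow min-cut theorem, this is possible within the capacities $b$ if $b(S(J))\ge|J|$ for every nonempty set $J$ of such agents, where $S(J)=\bigcup_{i\in J}S_i$.

If $|J|\le0.98N$, then \eqref{eq:d} gives $b(S(J))\ge0.99\cdot0.99N\ge|J|$.

Now let $|J|>0.98N$, and write $\bar d,\bar o,\bar z$ for averages over $J$. Every item of $Z$ lies in $S_i$ for some $i\in J$. Every item outside $Z$ lies in at most $0.9N$ of the sets $S_i$, so
\[
b(S(J)\setminus Z)\ge0.99\cdot\frac{|J|\,\bar o}{0.9N}\ge1.07\,\bar o .
\]
Averaging \eqref{eq:z} gives $|Z|=N+\bar z-\bar d-\bar o$. By \eqref{eq:d}, we have $\bar d\le(\bar o+|D|)/100$. Also $N-|J|\ge w+|D|$. Together with \eqref{eq:b}, these bounds give
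\[
b(S(J))-|J|\ \ge\ \bar z-0.06z^*-0.001e^+ .
\]
By \eqref{eq:z}, we have $\bar z\ge e^+$. At least $0.48N$ agents of $J$ have $z_i\ge z^*$, so $\bar z\ge0.48z^*$. Hence the right-hand side is nonnegative.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sub}}

Apply Lemma~\ref{lem:round} to all the requests. Let the first leader have $G_i=\{g^*\}$, and let every other agent without a request have $G_i=\emptyset$. Use Lemma~\ref{lem:BL} to turn the assignment of positions into an allocation $(O_1,\dots,O_n)$.

A leader or worker with target $t_{ij}$ has $v_i(G_i)\ge t_{ij}=\tau_i+\Lambda C_{ij}$ and $c_i(O_i)\le\Lambda C_{ij}$. Every other agent has $v_i(G_i)\ge\tau_i$ and $O_i=\emptyset$. Lemma~\ref{lem:merge} now gives an allocation with $v_i(A_i)\ge\tau_i$ for all $i$. \qed

\section{Additive Valuations}\label{sec:add}

\begin{theorem}[Main Result for Additive Valuations]\label{thm:add}
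Let each $v_i$ be additive, with positive part $f_i$ and negative part $c_i$. Let $\hat\mu_i=\mu(\frac23f_i-\frac43c_i)$. Then there is an allocation with $v_i(A_i)\ge\hat\mu_i$ for all $i$. For integer values and $\varepsilon\in(0,1)$, an allocation with $v_i(A_i)\ge\hat\mu_i-\varepsilon|\hat\mu_i|$ for all $i$ can be found in time polynomial in the input size and $1/\varepsilon$.
\end{theorem}

\subsection{Thresholds and Greedy Filling}

Replace each item $g$ by a good worth $f_i(g)$ and a chore that costs $c_i(g)$. This does not lower any $\hat\mu_i$. An agent can discard the goods that are worth zero to her. So by Lemmas~\ref{lem:merge} and~\ref{lem:BL}, it suffices to treat instances with one list of goods and one list of chores, each in nonincreasing order for every agent.

Our algorithms take thresholds $\tau_i$ as input. Agent $i$ \emph{accepts} a bundle $B$ if $v_i(B)\ge\tau_i$. Her threshold is \emph{valid} if $\tau_i\le\hat\mu_i$. We write $r$ for the number of remaining agents and $R$ for the set of remaining items.

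The procedure $\Fill(X)$ starts from a set $X$ of goods that some remaining agent accepts. It scans the remaining chores in order, and adds a chore whenever some remaining agent accepts the enlarged bundle. An agent who accepts the final bundle $B$ leaves with it. Suppose that a chore $h$ remains after the call, and let $B^h$ be $B$ without the chores that follow $h$. Then every remaining agent has
\begin{equation}\label{eq:F}
v_i(B^h)-c_i(h)<\tau_i .
\end{equation}

\begin{proposition}\label{prop}
Suppose that the thresholds are all positive or all negative. There is a polynomial-time algorithm that either returns an allocation in which every agent accepts her bundle, or fails with some agents remaining, none of whom has a valid threshold.
\end{proposition}

\subsection{Positive Thresholds}

Scale the valuations so that every threshold is $1$. For a given agent, a good is \emph{large} if it is worth at least $1$, \emph{medium} if its value is in $[\frac12,1)$, and \emph{small} otherwise.

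\medskip
\noindent{\bf Algorithm 1.} Repeat the following steps.
\begin{enumerate}
\item Each agent tries to build $r-1$ bags. She places her $r-1$ best medium goods (all of them, if she has fewer) in different bags. She then adds small goods to each bag in turn until it is worth at least $1$. Every bag is worth less than $\frac32$ to her. She is a \emph{divider} if she succeeds and accepts the rest of $R$.
\item If there is a divider, find a maximum matching of her bags to other agents who accept them. If it covers all bags, allocate them, give the rest of $R$ to the divider, and stop. Otherwise, give an unmatched bag to the divider, and give every bag reachable from it by an alternating path to its partner. No remaining agent accepts any of these bags.
\item If there is no divider, fail when $r=1$. Otherwise, let $k$ be the largest number of large goods of a remaining agent, and let $h$ be the largest number of large or medium goods. If $h-k\ge r$, call \Fill{} on the remaining goods of ranks $h-1$ and $h$. If not, call it on the good of rank $k$, or fail if $k=0$.
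\end{enumerate}

Fix an agent with a valid threshold and drop her index. She has a partition $\mathcal P$ into $n$ bundles, each with $f(P)\ge2c(P)+\frac32$.

\begin{claim}\label{cl:inv}
As long as she remains, $v(R)\ge(3r-1)/2$.
\end{claim}

The claim implies that she is a divider whenever she can build her bags, and in particular when $r=1$. If she cannot build them, then her small goods and her $r-1$ best medium goods are together worth less than $\frac32(r-1)-\frac12$. When $k=0$ and $h<r$, these are all her goods, which contradicts the claim. So the algorithm does not fail while she remains. This proves Proposition~\ref{prop} for positive thresholds.

\begin{proof}[Proof of Claim~\ref{cl:inv}]
The claim holds initially, and we use induction. Say that a call $\Fill(X)$ is \emph{critical} if, for our agent, $X$ is a large good or a pair of medium goods. Every other removed bundle is \emph{light}: its goods are worth less than $1$ in total, or they are one medium and one small good. Light bundles preserve the claim. Write $m$ for her number of medium goods in $R$. Step 3 gives two facts.
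\begin{enumerate}
\item[(a)] A critical pair consists of her two worst medium goods, and it leaves $m\ge r-1$. This inequality then persists, because a bundle that is not a critical pair contains at most one medium good.
\item[(b)] A critical single good is her worst large good, and it leaves $m\le r$.
\end{enumerate}

Consider the state just after a critical call, and suppose that $v(R)<(3r-1)/2$.

First suppose that a large good has been removed and that $m>r$. Just after the last such removal, the claim held and $m\le r$. Since then, $m-r$ has fallen by one with each critical pair. It has risen, by one, only with light bundles that contain no medium good. The latter are worth less than $1$, and they outnumber the former, which are worth less than $2$. So the claim still holds. We may therefore assume that $m\le r$ or that no large good has been removed.

Let $c^*$ be the cost of the last chore in $R$, and delete all later chores from the instance. If $R$ has no chore, delete all chores and let $c^*=\infty$. By \eqref{eq:F}, every bundle $B$ made by \Fill{} now has $v(B)<1+c^*$. If $c^*\le\frac12$, then every removed bundle is worth less than $\frac32$, and $v(R)\ge3r/2$. So assume $c^*>\frac12$.

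\emph{Weights.} Let $y$ be the maximum of $\frac34$ and the values of the goods removed in critical pairs. Let $z_0$ be the value of the last large good removed, or $0$ if there is none. Put
\[
x=\max\{\tfrac32,\min\{1+c^*,z_0\}\},\qquad \theta=\frac3{2x}\le1,\qquad a=\frac3{6-4y}\in[1,\tfrac32),\qquad\delta=\tfrac32(a-1).
\]
A chore of cost $z$ has weight $-\theta z$. A good of value $z$ has weight
\[
\omega(z)=\begin{cases}\min\{az,\ \max\{\frac34,\ az-\delta\}\}&\text{if }z<\frac32,\\[2pt]
\theta\big(x+\min\{(z-x)^+,\ (z-1)/2\}\big)&\text{if }z\ge\frac32.\end{cases}
\]
Note that $ay-\delta=\frac34$. The following three statements contradict each other, which completes the proof.

\emph{Every removed bundle weighs at most $\frac32$.} A light bundle with no medium good weighs less than $a$. Any other light bundle has one medium good $z$ and small goods of total value $u<\frac12$. It weighs at most $\max\{\frac34+au,\ a(z+u)-\delta\}\le\frac32$. Each good in a critical pair weighs at most $\frac34$. A critical single good $z\le x$ weighs at most $\frac32$. If $z>x$, then $x=1+c^*$, so the bundle contains chores. Their cost $C$ satisfies $C\ge c^*$ and $C>z-1-c^*$. Hence $C>(z-1)/2$, and the bundle weighs at most $\theta x=\frac32$.

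\emph{The set $R$ weighs less than $3r/2$.} Before the call, she could not build $r$ bags. So the small goods of $R$ and its $\min\{m,r\}$ best medium goods are worth $(3r-1)/2-\Delta$ for some $\Delta>0$. By (a), they weigh at most $a((3r-1)/2-\Delta)-(r-1)\delta$. Every other good of $R$ has $\omega(z)\le\theta z$. For $x=\frac32$ this follows from (a). For $x>\frac32$ we have $m\le r$, so these goods are large and are worth at least $x$ by (b). Together with the chores of $R$, they are worth less than $\Delta$, and so they weigh less than $\theta\Delta\le a\Delta$. The total is less than $a+\frac32(r-1)\le3r/2$.

\emph{Every bundle of $\mathcal P$ weighs at least $\frac32$.} Let its chores cost $C$, and let its goods be worth $G\ge2C+\frac32$.

Suppose that $C=0$. One good of value at least $\frac32$ suffices, as do two goods of value at least $3/(4a)$. Otherwise the weight is at least $aG-\delta\ge\frac32$.

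Suppose that $C>0$. Then $C\ge c^*\ge x-1\ge\frac12$, and the goods must weigh at least $\theta(x+C)$. For $z<\frac32$, we have $\omega(z)\ge\min\{z,\max\{\frac34,z-\frac14\}\}\ge\frac34z$. There are three cases, according to the number of goods of value at least $\frac32$.
\begin{itemize}
\item There is none. Each good with $z\ge\frac12$ weighs at least $z/2+\frac14$ and at least $z-\frac14$. With three such goods, the total weight is at least $G/2+\frac34$. With at most two, it is at least $G-\frac12$. Both bounds are at least $C+\frac32\ge\theta(x+C)$.
\item There are at least two. Each weighs at least $\theta(z+x)/2$, so the total weight is at least $\theta(x+G/2)$.
\item There is exactly one, of value $z$. The other goods have value $u=G-z$ and weigh at least $\theta xu/2$. Since $(z-1)/2+u/2\ge C$, it remains to show that $xu/2\ge\Gamma$ whenever $\Gamma:=C-(z-x)^+$ is positive. We have $u\ge\Gamma+(C+\frac32-x)$, and the bracket is at least $\frac12$. This suffices for $x\ge2$. For $x<2$, the bracket is at least $\max\{\frac12,C-\frac12\}\ge\Gamma/2$, so $xu/2\ge\frac34\cdot\frac32\Gamma\ge\Gamma$. \qedhere
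\end{itemize}
\end{proof}

\subsection{Proof of Theorem~\ref{thm:add}}

Write $u_i=\frac23f_i-\frac43c_i$. Then $\hat\mu_i\ge0$ if and only if $u_i(M)\ge0$. For existence, take $\tau_i=\hat\mu_i$.
\begin{itemize}
\item If all shares are negative, apply Proposition~\ref{prop}.
\item If some are positive, apply it to those agents alone and give the others nothing. Their thresholds remain valid, because bundles of positive value can be merged.
\item Otherwise, give everything to an agent with $u_i(M)\ge0$.
\end{itemize}

For the algorithm, we adjust the thresholds geometrically, as in~\cite{BK}. All shares are multiples of $\frac13$. If every $u_i(M)$ is negative, start from $\tau_i=-\frac13$. After each failure, multiply the thresholds of the remaining agents by $1+\varepsilon$ and restart. Otherwise, start from $\tau_i=\max\{u_i(M),0\}$ and follow the last two cases above. After each failure, divide the thresholds of the remaining agents by $1+\varepsilon$, except that a failed threshold of at most $\frac13$ becomes $0$. Only invalid thresholds change, so $\tau_i\ge\hat\mu_i-\varepsilon|\hat\mu_i|$ throughout. Each threshold changes polynomially many times. \qed

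\section{Conclusions}

Constant-factor maximin guarantees for submodular valuations require neither monotonicity nor nonnegativity, provided that benefits and costs are approximated separately. Three questions remain. Can the allocation of Theorem~\ref{thm:sub} be found with polynomially many value queries, and with moderate constants? Does the theorem extend to fractionally subadditive benefits, for which our rounding argument does not apply? Finally, in the additive case, what is the least $\varepsilon$ for which $\mu((1-\varepsilon)f_i-(1+\varepsilon)c_i)$ can always be guaranteed? By~\cite{EG} and Theorem~\ref{thm:add}, it lies between $1/21$ and $1/3$.

\appendix
\section{Negative Thresholds}\label{app}

We prove Proposition~\ref{prop} for negative thresholds, scaled to $-1$. An agent accepts $B$ if its \emph{net cost} $\nu(B)=c(B)-f(B)$ is at most $1$.

\medskip
\noindent{\bf Algorithm 2.} Before each round, if some agent accepts $R$, give it to her and stop. Otherwise, fail if $r=1$.
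\begin{enumerate}
\item[I.] While fewer than $r$ chores remain, or some agent accepts the remaining chore of rank $r$, call $\Fill(\emptyset)$. Then designate the first $r$ remaining chores as \emph{seeds}, and the other remaining chores as \emph{extras}.
\item[II.] In each round, if fewer than $r$ seeds remain, call $\Fill(\emptyset)$. Otherwise the round is \emph{paid}. Find the shortest suffix $X$ of the remaining goods that some agent accepts together with the last remaining seed, and call $\Fill(X)$. Fail if there is no such suffix.
\end{enumerate}
A paid round removes a seed, so at most $r$ seeds remain at any time.

Suppose that the algorithm fails while an agent with a valid threshold remains. We drop her index and show that she accepted $R$ at some time, which is a contradiction. She has a partition $\mathcal P$ into $n$ bundles, each with $f(P)\ge2c(P)-\frac32$. So if some of the chores of $P$ cost $C$ in total, then
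\begin{equation}\label{eq:net}
C-f(P)\le\tfrac32-C .
\end{equation}

\subsection{Analysis of Phase I}

Let Phase I have $k$ rounds, let $n_0=n-k$, and let $R_0$ be the set of items it leaves. If it ends with $r=1$, call the first remaining chore a seed if it costs her more than $1$. In every case, each seed costs her more than $1$, and $E$ denotes the set of the other chores in $R_0$, the extras.

Let $P\in\mathcal P$ contain $s_P$ seeds, of total cost $S_P$. Call $P$ \emph{seeded} if $s_P>0$. Write the number of unseeded bundles as $k+m$. Then $m=\sum_{\text{seeded}}(s_P-1)$ if there are seeds, and $m=1$ otherwise.

If $E\ne\emptyset$, then
\begin{equation}\label{eq:prec}
\text{every bundle of Phase I contains a chore that precedes all extras.}
\end{equation}
If there are no seeds, this holds because our agent accepts the first extra. Suppose that there are seeds. Each round removes a chore of rank at most $r$, unless fewer than $r$ chores remain. So a chore whose rank is at most $r$ keeps this property until it is removed. The extras therefore always had rank greater than $r$, and \eqref{eq:prec} follows.

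For $\theta\in(\frac12,\infty]$, let $B_\theta$ denote a set $B$ without its non-seed chores of cost less than $\theta$.

\begin{lemma}\label{lem:A}
$\nu((R_0)_\theta)\le\sum_{\text{seeded}}\nu(P_\theta)+m(\frac32-\theta)^+$.
\end{lemma}
\begin{proof}
This is clear if no extra costs at least $\theta$. Otherwise, let $z\ge\theta$ be the cost of the first extra. Keep $(R_0)_\theta$ and the first chore of each bundle of Phase I, and delete all other chores. By \eqref{eq:prec}, we may lower the cost of these $k$ chores to $z$. By \eqref{eq:net}, an unseeded bundle now has net cost at most $(\frac32-\theta)^+$. Its net cost is also at most $z$: this is clear if it has one chore, and with two or more, \eqref{eq:net} bounds it by $\frac12$. Sum over $\mathcal P$ and subtract $kz$.
\end{proof}

\begin{lemma}\label{lem:B}
If there are no seeds, then $\nu(R_0)\le1$. Otherwise, $\nu(R_0)\le\frac12+\sum_{\text{seeded}}(s_P+\frac12-S_P)$.
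\end{lemma}
\begin{proof}
If $c(E)\le\frac12$, this follows from \eqref{eq:net}. Otherwise we prove that
\begin{equation}\label{eq:B}
\nu(R_0)\le m+\sum_{\text{seeded}}(\tfrac32-S_P).
\end{equation}
Let $\zeta$ be the cost of the last extra. If $\zeta>\frac12$, apply Lemma~\ref{lem:A} with $\theta=\zeta$. Otherwise, delete the chores that follow the last extra. By \eqref{eq:F}, every bundle of Phase I still costs more than $1-\zeta$. We find $W\le1$ and weights $0\le\omega\le2c$ on the non-seed chores with two properties:
\begin{enumerate}
\item[(i)] $\omega(P)\le W+f(P)$ for every unseeded $P$;
\item[(ii)] the total weight is at least $c(E)+kW$.
\end{enumerate}
A seeded $P$ has $S_P+\omega(P)-f(P)\le\frac32-S_P$, so (i) and (ii) imply \eqref{eq:B}. To check (i), call $2c-\omega$ the \emph{slack} of a chore. Then (i) holds whenever the total slack of $P$ is at least $\frac32-W$.

\emph{Case $\zeta\le\frac14$.} Take $\omega=c$ and $W=\frac34$.

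\emph{Case $\frac14<\zeta\le\frac38$.} Take $W=1$. A chore of cost $z$ has weight
\[
\min\{2z-\tfrac16,\tfrac12\}\ \text{ if }z\le\tfrac12,\qquad \max\{\tfrac23,z\}\ \text{ if }\tfrac12<z\le1-\zeta,\qquad\max\{1,z\}\ \text{ otherwise.}
\]
Every slack is at least $\max\{\frac16,2\zeta-\frac12\}$. In the second and third ranges, it is at least $\frac13$ and $1-2\zeta$, respectively. So the total slack is at least $\frac12$ for three chores, for two chores of which one costs more than $\frac12$, and for one chore that costs more than $1$. All other bundles weigh at most $1$. This gives (i).

Every weight is at least $\max\{z,\frac13\}$. A bundle of Phase I therefore weighs at least $1$, unless it consists of two chores with costs $z\le\frac12$ and $z'<\frac13$. In that case $z>1-\zeta-z'>\frac13$, and the bundle weighs at least $\frac56$. By \eqref{eq:F}, no chore with cost in $[\frac13,\frac12]$ remains after that round, so the exception occurs at most once. When it occurs, \eqref{eq:prec} shows that all extras cost less than $\frac13$. There are at least two of them, and each weighs at least $\frac1{12}$ more than its cost. This gives (ii).

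\emph{Case $\frac38<\zeta\le\frac12$.} Let $z_1$ be the cost of the first extra, and take
\[
W=\max\{\tfrac32-2\zeta,\ \min\{z_1,\tfrac34\}\}\in[\tfrac12,\tfrac34].
\]
If the first chore of a bundle of Phase I costs more than $1-\zeta$, call it \emph{special}. Give it weight $W$, and give the rest of that bundle weight $0$. All other chores have $\omega=c$. A bundle of Phase I with no special chore has at least two chores and costs more than $\frac34$. This gives (ii).

Every chore of positive weight has slack at least $\frac12(\frac32-W)$. For a chore that is not special, the slack is at least $\zeta$. For a special chore of cost $z$, we need $4z\ge\frac32+W$. This follows from $z>1-\zeta$ if $W=\frac32-2\zeta$, and from $z\ge z_1\ge W\ge\frac12$ otherwise. So (i) holds when $P$ has two chores of positive weight. If it has only one, that chore is special, or costs at most $1-\zeta\le W$, or is an extra. In the last case, $\omega(P)-f(P)\le\min\{z_1,\frac34\}$ by \eqref{eq:net}.
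\end{proof}

\subsection{Analysis of Phase II}

By Lemma~\ref{lem:B}, we may assume that there are seeds. Call a seeded bundle a \emph{debt} if $S_P<s_P+\frac12$, and let $q$ be the number of debts. The same lemma gives
\begin{equation}\label{eq:q}
\nu(R_0)\le(q+1)/2,
\end{equation}
so we may assume that $q\ge1$. Call a seed \emph{cheap} if it costs less than $\frac32$. All seeds in debts are cheap. Let $T=\min\{q,n_0-1\}$. We show that the first $T$ rounds of Phase II are completed, and that she accepts $R$ after them.

Let $\sigma_1\le\sigma_2\le\cdots$ be the costs of the seeds, and let $X_j$ be the goods used in round $j\le T$. Round $j$ is paid exactly when $j-1$ seeds were removed before it. Its last seed then costs at most $\sigma_j<\frac32$. So $X_j$ without its best good is worth less than $\sigma_j-1<\frac12$.

Call a good \emph{coarse} if it is worth more than $\frac12$. Each $X_j$ contains at most one coarse good. Call the rounds before the first use of a coarse good \emph{lean}. In a lean round, $f(X_j)\le\sigma_j-\frac12$. The first round that is not lean may also contain goods that are not coarse, of total value less than $\frac12$. We call these goods the \emph{spill}. Later rounds use only coarse goods.

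\begin{lemma}\label{lem:goods}
Let $j\le T$, and take any $j$ debts. Round $j$ does not fail. If $X_j$ contains a coarse good, then one of these debts contains a good of at least the same value.
\end{lemma}
\begin{proof}
Otherwise, all goods of these debts lie in $X_1,\dots,X_{j-1}$, or in a set of value less than $\frac12$. This set is the rest of $X_j$, or all remaining goods if the round fails. Suppose that $\ell$ of the first $j-1$ rounds are lean. Then at most $j-1-\ell$ of these goods are coarse, and the others are worth at most $\frac12+\sum_{u\le\ell}(\sigma_u-\frac12)$ in total. So at least $\ell+1$ of the debts have no coarse good. A debt with a seed of cost $z$ has $f(P)\ge2z-\frac32>z-\frac12$. The goods of these debts are therefore worth more than $\sum_{u\le\ell+1}(\sigma_u-\frac12)$, a contradiction.
\end{proof}

Let $R$ be the set of items after round $T$. Let $\theta$ be the cost of its last extra, or $\infty$ if it has none. If $\theta\le\frac12$, then by \eqref{eq:F} each round removes net cost more than $\frac12$, and \eqref{eq:q} gives $\nu(R)\le1$. Since there is a cheap seed, we may now assume that $\theta\in(\frac12,\frac32)$ or $\theta=\infty$.

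For a seeded $P$, let $\kappa_P=\nu(P_\theta)+(s_P-1)(\frac32-\theta)^+$. By \eqref{eq:net}, we have $\kappa_P\le\frac12$ always, and $\kappa_P\le0$ unless $P$ is a debt. Call a debt \emph{simple} if $P_\theta$ has just one chore and $f(P)<2$. Every other debt has
\begin{equation}\label{eq:kappa}
\kappa_P\le\max\{1-\theta,-\tfrac12\}.
\end{equation}
Indeed, this follows from \eqref{eq:net} if $P_\theta$ has several chores, and from $f(P)\ge2$ otherwise.

Let $\nu_j$ be the net cost of $B_\theta$, where $B$ is the bundle of round $j$ without the spill. By Lemma~\ref{lem:A},
\begin{equation}\label{eq:final}
\nu(R)\le\tfrac12+\sum_{\text{debts}}\kappa_P-\sum_{j\le T}\nu_j .
\end{equation}
If $T=q-1$, set one debt aside, choosing one that is not simple if possible. Exactly $T$ debts remain. Let $p$ of them be simple.

\emph{The first $p$ rounds cover the simple debts.} List these debts as $P^1,\dots,P^p$ by nondecreasing $f(P)$. Let $U$ be the set of rounds $j\le p$ that use a coarse good. By Lemma~\ref{lem:goods}, that good is worth at most $f(P^j)$.

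Let $Y$ be the set of seeds removed in the first $p$ rounds, so that $|Y|\ge p$. If a cheap seed is not in $Y$, then every round in $U$ removed a seed that precedes it. This holds because our agent accepts any cheap seed together with a coarse good. Hence, for $a\le|U|$, the $a$th costliest seed of $Y$ costs at least as much as the $a$th costliest cheap seed. The $|U|$ costliest seeds of $Y$, together with the coarse goods, thus have net cost at least $\sum_{j\in U}\kappa_{P^j}$.

The other seeds of $Y$ cost at least $\sigma_1+\dots+\sigma_{p-|U|}$. The rounds outside $U$ are an initial sequence of lean rounds and some rounds that use no goods. So these seeds and goods have net cost at least $(p-|U|)/2$. Since $\kappa_P\le\frac12$, we obtain $\sum_{j\le p}\nu_j\ge\sum_{j\le p}\kappa_{P^j}$.

\emph{The next $T-p$ rounds cover the other debts, with one possible exception.} If $\theta<\infty$, then \eqref{eq:F} gives $\nu_j>1-\theta$, and \eqref{eq:kappa} applies. Let $\theta=\infty$. An unpaid round has $\nu_j\ge0$, and a round that leaves a cheap seed has $\nu_j>-\frac12$ by \eqref{eq:F}. Again \eqref{eq:kappa} applies.

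The exception is a paid round $j$ that leaves no cheap seed. At least $q$ seeds are gone after it, so all later rounds up to $T$ are unpaid, and the exception is unique. Among the remaining debts that are not simple, choose $P$ with the largest $f(P)$. Since $\theta=\infty$, we have $f(P)\ge2$, so $P$ maximizes $f$ over all $T$ remaining debts. By Lemma~\ref{lem:goods}, the goods counted in $\nu_j$ are worth at most $f(P)$. There are at least $q+s_P-1$ cheap seeds, and only $j-1\le q-1$ seeds were removed earlier. So round $j$ removes at least $s_P$ seeds, of total cost more than $s_P>S_P-\frac12$. Hence $\nu_j\ge\kappa_P-\frac12$.

If the exception occurs, it contributes at most $\frac12$ to \eqref{eq:final}, and any debt that was set aside is not simple and has $\kappa_P\le0$. If it does not occur, the debt that was set aside contributes at most $\frac12$. In both cases $\nu(R)\le1$, so our agent accepts $R$. This completes the proof of Proposition~\ref{prop}. \qed

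\end{document}
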